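# Self-Labeling Refinement Recovers Semantic Classes Within a Factor Two of the Identifiability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-labeling refinery (SLR) of Zhou, Xiong, Yuan and Hoi mixes the one-hot labels of contrastive learning with sharpened predictions made on a positive view. Its existing guarantee starts from mostly correct semantic labels and switches sharpening off. We prove, at the population level, that sharpened SLR recovers semantic classes from one-hot instance labels alone, under a nearly optimal condition.

In our model, a positive retains its class, one of $K$, with probability $\theta$ and otherwise gets a random class. Its style follows an arbitrary $\rho$-hypercontractive kernel of any dimension. Spectral contrastive learning can be at chance level whenever $\theta<\rho$. Below an explicit threshold $\sigma\sim K^{-(1-\rho)/(1+\rho)}$, no method beats chance in the worst case. We determine the exact recovery threshold of SLR and show that it lies in $[\sigma,2\sigma)$. The main tool is a Lyapunov function showing that SLR erases every $\rho$-hypercontractive factor if and only if its sharpening temperature is at least $2\rho/(1+\rho)$. A variant of SLR also tolerates dependent factors and fitting errors, and needs a number of rounds only doubly logarithmic in the number of views.

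## 1 Introduction

Contrastive learning [1, 2] trains a network to identify, among many keys, the one that comes from the same image as the query. The training label is one-hot, although the similarity one wants to learn is semantic. Self-labeling methods try to close this gap by training the network on its own sharpened predictions for another view [3, 4, 5]. The self-labeling refinery (SLR) of Zhou et al. [3] starts from one-hot labels and gradually moves weight to such predictions.

**Motivation.** Can this procedure turn instance labels into semantic labels? The recovery theorem in [3] does not decide this. It assumes that semantic labels are supplied with a small fraction corrupted, and it removes the sharpening step. In contrastive learning no semantic labels are supplied, and sharpening is known to matter empirically [4].

Spectral theory gives a reason for doubt. It shows that standard two-view objectives keep the functions that are most stable across views [6, 7]. Crops often change the visible object while preserving color or background, and such nuisance features can then suppress the class [8, 9]. A teacher trained on the same pairs might simply reinforce this mistake.

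**Contributions.** We show that sharpening selects features by a different rule. It preserves a factor with many discrete values even when that factor is unstable, and it erases hypercontractive factors even when they are much more stable.

Let $\theta$ be the stability of the class and $\rho$ the hypercontractivity parameter of the style. For fixed $\rho$ and many classes, the threshold $\sigma\sim K^{-(1-\rho)/(1+\rho)}$ is far below $\rho$. Our results give the following picture, in the worst case over styles.

| Class stability | Spectral contrastive learning | Sharpened SLR | Best possible |
|---|---|---|---|
| $\theta>\rho$ | exact | exact | exact |
| $2\sigma\le\theta<\rho$ | chance | **exact** | exact |
| $\theta\le\sigma$ | chance | chance | chance |

Theorem 1 proves the negative results, and also shows that refinement without sharpening fails. Theorem 2 finds the sharp temperature at which SLR erases a hypercontractive augmentation graph. Theorem 3, our main result, identifies the limit of SLR and its exact recovery threshold. It holds for every step size and every schedule in which the one-hot weight tends to zero. SLR is told neither $K$, nor $\theta$, nor how a view splits into class and style. Theorem 4 gives a finite-time guarantee for a variant of SLR on graphs with no product structure.

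**Other Related Work.** The closest guarantee is that of HaoChen et al. [6]. It requires the probability that augmentation changes the class to be small relative to the conductance of the augmentation graph. Luthra et al. [7] characterize the tasks that survive a whitened objective by their overlap with the leading eigenspace. Feature suppression is demonstrated in [8] and proved for linear models in [9], and Saunshi et al. [10] give a hypercube example with spurious features. Theorem 1(2) is an instance of these known failures. Content–style identification [11] assumes invariant content; see [12] for stochastic signals in predictive learning. Wei et al. [13] analyze minimizers of self-training objectives when the classes are well separated. Here the probability that a positive changes class may tend to one.

Alternating Markov averaging with entrywise powers is the idea behind Markov clustering [14]. With uniform marginals, full steps and no one-hot weight, our recursion is its regularized version [15]. The variant in Section 3.3 is a nonlinear power method in the sense of Boyd [16]. The link between hypercontractivity and the expansion of small sets is classical [17, 18], and the exponent $(1-\rho)/(1+\rho)$ is familiar from [19]. That large alphabets can beat an eigenvalue threshold is known for reconstruction on trees [20]. To our knowledge, the Lyapunov function, the temperature threshold and the recovery theorems below are new.

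## 2 Inspiration: The Limits of One-Hot Contrastive Learning

**Review of SLR.** As in [6], let $X$ be a finite but arbitrarily large set of views, with distribution $\pi>0$. Let $P(x,\cdot)$ be the law of the positive $\tilde x$ of a query $x$. Since the two views are exchangeable, $P$ is reversible with respect to $\pi$. All norms are taken with respect to probability measures.

We describe the softmax prediction of the network by its density $H(x,y)\ge0$ over keys $y$, so that $\mathbb E_{y\sim\pi}H(x,y)=1$. The one-hot label has density $\Delta(\tilde x,y)=\mathbf 1[y=\tilde x]/\pi(y)$. Sharpening with temperature $\tau'\in(0,1]$ is the map
$$
\Gamma H(x,y)=\frac{H(x,y)^r}{\mathbb E_{y'\sim\pi}H(x,y')^r},\qquad r=1/\tau'.
$$

SLR combines the one-hot label with two sharpened predictions made at $\tilde x$. One includes $\tilde x$ among the keys and the other omits it. As the dictionary grows, both induce the density $\Gamma H(\tilde x,\cdot)$. Write $\alpha_t\in[0,1]$ for their total weight at round $t$. Averaging over the positive, the label of the query $x$ is
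$$
T_t=P\big[(1-\alpha_t)\Delta+\alpha_t\Gamma H_t\big],\qquad\text{where } PH(x,y)=\sum_{\tilde x}P(x,\tilde x)H(\tilde x,y).
$$

The cross-entropy $-\mathbb E_y\,T_t(x,y)\ln H(x,y)$ is minimized at $H=T_t$, and its gradient in the Fisher metric is $H-T_t$. A natural gradient step of size $\iota\in(0,1]$ therefore gives the *population SLR*:
$$
H_{t+1}=(1-\iota)H_t+\iota P\big[(1-\alpha_t)\Delta+\alpha_t\Gamma H_t\big],\qquad H_0=P\Delta. \tag{1}
$$
The choice $\iota=1$ refits the network exactly in each round. The initial state $H_0(x,y)=P(x,y)/\pi(y)$ is the optimum of one-hot contrastive learning [2]. We call $\Gamma H_t(x,\cdot)$ the *self-label* of the view $x$.

**Recovery Analysis.** Fix $\rho\in(0,1)$. A Markov kernel $G$ with stationary law $\nu>0$ is *$\rho$-hypercontractive* if
$$
\|Gf\|_{1+1/\rho}\le\|f\|_{1+\rho}\qquad\text{for all }f.
$$
Expanding this inequality around $f=1$ shows that, for reversible $G$, every nontrivial eigenvalue has modulus at most $\rho$. The basic example is the *cube style*. Here $\nu$ is uniform on $\{\pm1\}^D$, and each coordinate is independently kept with probability $\rho$ and resampled otherwise. It is $\rho$-hypercontractive for every $D$ (Lemma 1).

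**Definition 1 ($(K,\theta,\rho)$-corrupted pairs).** Let $K\ge3$ and $\theta\in(0,1]$. Through an unknown bijection, a view $x$ corresponds to a class $c(x)\in[K]$ and a style $z(x)\in Z$. The law $\pi$ is the product of the uniform law on $[K]$ and a law $\nu$ on $Z$. The positive kernel is $P=W_\theta\otimes G$, where
$$
W_\theta(c,c')=\theta\,\mathbf 1[c=c']+(1-\theta)/K
$$
and $G$ is any $\rho$-hypercontractive kernel that is reversible with respect to $\nu$. The *semantic label* is $Y^*(x,y)=K\,\mathbf 1[c(x)=c(y)]$.

Throughout, we write
$$
n=K-1,\qquad \tau_\rho=\frac{2\rho}{1+\rho},\qquad \sigma=\sigma(K,\rho)=\frac{n^{\tau_\rho}-1}{n-n^{\tau_\rho-1}}.
$$
For fixed $\rho$, we have $\sigma=(1+o(1))K^{-(1-\rho)/(1+\rho)}$ as $K\to\infty$.

**Theorem 1.** *Consider $(K,\theta,\rho)$-corrupted pairs. In (1) and (2), take the cube style.*

*(1) Let $\theta\le\rho$ and $\tau'=1$. Draw $x\sim\pi$, and independently draw a uniform key $y^+$ in its class and a uniform key $y^-$ outside it. For every schedule, step size and round,*
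$$
\Pr\big[H_t(x,y^+)\ge H_t(x,y^-)\big]\le \tfrac12+K/\sqrt D .
$$

*(2) Let $\theta<\rho^j$ and $1\le k\le\binom Dj$. Every $k$-dimensional minimizer of the population spectral contrastive loss [6] is independent of the class.*

*(3) Let $\theta\le\sigma$ and $\varepsilon>0$. For every randomized algorithm that is given $(X,\pi,P)$ and outputs $K$ clusters, there is an instance on which its expected accuracy, after the best relabeling, is at most $1/K+\varepsilon$.*

The proof is in Appendix B. Part (1) covers one-hot training, which is the schedule $\alpha_t\equiv0$. It also covers sharpening once at the end, since that does not change the ranking of keys. The threshold $\rho$ in part (2) is tight: when $\theta>\rho$, the top $K$ eigenfunctions of $P$ span the class indicators. Part (3) is a lack of identifiability, so neither data nor computation can overcome it. This leaves the interval $\sigma<\theta<\rho$.

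## 3 Self-Labeling Refinement Below the Spectral Threshold

### 3.1 What Sharpening Erases

We first study SLR on a general augmentation graph, with no classes or product structure.

**Theorem 2.** *Let $\rho,\tau'\in(0,1)$, $\iota\in(0,1]$ and $\alpha_t\to1$.*

*(1) Suppose $\tau'\ge\tau_\rho$ and $P$ is $\rho$-hypercontractive. From any initial state, the recursion (1) converges, and there is a nonempty set $L\subseteq X$ such that*
$$
H_t(x,y)\to \mathbf 1_L(y)/\pi(L)\qquad\text{for all }x,y .
$$

*(2) Suppose $\tau'<\tau_\rho$. There is a $\rho$-hypercontractive $P$ for which, starting from $P\Delta$, the self-labels of distinct views converge to distinct limits.*

The proof is in Appendix C. In part (1) the prediction forgets the query entirely. The difficulty is that the recursion is not a contraction. Keys compete through the softmax, some of them die, and every nonempty $L$ gives a fixed point when $\alpha_t\equiv1$. The norm of a single column $H(\cdot,y)$ can increase. We show that the *geometric mean* of the column norms, taken in $L^{2/\tau'}$, decreases under the self-labeling step.

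### 3.2 Exact Recovery of Semantic Classes

Define
$$
m(s)=\frac{1-s}{1+ns},\qquad \theta_c=\inf_{0\le s<1}\frac{m(s)}{m(s^{1/\tau_\rho})}.
$$

**Theorem 3.** *Run SLR (1) on $(K,\theta,\rho)$-corrupted pairs with $\tau'=\tau_\rho$, any $\iota\in(0,1]$ and any schedule $\alpha_t\to1$. There are a nonempty set $L\subseteq Z$ and a number $m_*\in[0,1]$, with $m_*$ depending only on $(K,\theta,\rho)$, such that*
$$
\Gamma H_t(x,y)\ \longrightarrow\ \big(m_*Y^*(x,y)+1-m_*\big)\,\frac{\mathbf 1_L(z(y))}{\nu(L)}. \tag{2}
$$

*(1) If $\theta>\theta_c$, then $m_*>0$ and*
$$
\|\Gamma H_t(x,\cdot)-\Gamma H_t(x',\cdot)\|_1\to 2m_*\,\mathbf 1[c(x)\ne c(x')] .
$$
*Hence, for all large $t$, the nearest-neighbor classifier on self-labels, with one labeled view per class, is correct on every view. If $\theta<\theta_c$, then $m_*=0$.*

*(2) The threshold satisfies*
$$
\sigma\le\theta_c\le\frac{2\sigma}{1+\sigma}.
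$$

*(3) If $\theta\ge2\sigma/(1+\sigma)$, then $1-m_*\le\big(2K^{-(1-\tau')}/\theta\big)^{1/\tau'}$. If the permutations preserving $\nu$ and $G$ act transitively on $Z$, then $L=Z$.*

Appendix C.2 gives a roadmap of the proof. Together with Theorem 1(3), the theorem shows that SLR is optimal to within a factor two, for every $K\ge3$ and every $\rho$. The threshold does not depend on the size or structure of the style space. For example, take $K=1000$ and $\rho=1/3$, so that $\tau'=1/2$. The spectral threshold is $1/3$, SLR succeeds for $\theta\ge0.06$, and no method can succeed on all instances for $\theta\le0.03$.

The limit (2) has a simple meaning. Each class selects the views with styles in $L$ as prototypes, and all views of that class receive the same label over the prototypes. For the cube style $L=Z$, so the self-label converges to a label-smoothed copy of $Y^*$. It then ranks every same-class key above every other key, on the very data for which Theorem 1(1) gives chance-level ranking.

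The one-hot start matters. Linearize (1), with $\alpha_t=1$, at the uninformative state $H\equiv1$. The class directions are multiplied by $1-\iota+\iota\theta/\tau'$, which is less than one when $\theta\le\rho$. Thus a weak class signal is damped. One-hot labels supply a signal strong enough for the nonlinear dynamics to sustain it.

### 3.3 Key-Side Refinery

**Methodology.** SLR evaluates its teacher on another view of the *query*. We now evaluate it on another view of each *key*, so that the key $\tilde b$ receives the sharpened score of $(x,b)$. Each query $x$ then evolves separately. Its label $f_t$ and prediction $h_t$ satisfy
$$
f_0=\Delta(x,\cdot),\qquad e^{-\delta}Pf_t\le h_t\le e^{\delta}Pf_t,\qquad f_{t+1}=(1-\alpha_t)f_0+\alpha_t\Gamma h_t. \tag{3}
$$
By reversibility, $Pf_t$ is the exact cross-entropy minimizer. The parameter $\delta\ge0$ allows an adversarial logit error in every round.

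**Robustness Analysis.** Fix one class $S\subset X$. Let $w=\pi(S)$ and $O=X\setminus S$, and let $\pi_S$ be $\pi$ conditioned on $S$. Subscripts denote blocks, and inequalities are entrywise.

**Assumption 1.** There are constants $\theta>0$ and $B\ge1$, a $\rho$-hypercontractive kernel $G$ on $(S,\pi_S)$, and a Markov kernel $M$ from $O$ to $S$ such that:

- (a) $e^{-\delta}\theta G\le P_{SS}\le e^{\delta}\theta G$;
- (b) $P_{OS}\le Bw\,MG$ and $P_{OO}M\le B\,MG$;
- (c) $\|P_{SO}Mf\|_{1+1/\rho}\le B\|f\|_{1+\rho}$ for all $f$ on $(S,\pi_S)$, and $\sum_{y\in O}\pi(y)M(y,\cdot)\le B\pi_S$.

One may think of $M$ as replacing the object in a view by one from class $S$. There are two main examples.

First, Definition 1 satisfies the assumption with $B=1$, with $M$ preserving the style, and with $\theta+(1-\theta)/K$ in place of $\theta$. The assumption then holds, with constant $B$, for any $\pi$-reversible kernel that is within $e^{\pm\delta}$ of this one on $S\times S$ and at most $B$ times it elsewhere. Class changes may therefore be nonuniform and may depend on both styles.

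Second, classes may have different sizes and unrelated style kernels. If (a) holds and $P(y,x)\le B\pi(x)$ for all $y\in O$ and $x\in S$, then $M(y,\cdot)=\pi_S$ satisfies (b) and (c).

**Theorem 4.** *Suppose Assumption 1 holds, $\tau_\rho<\tau'<1$, and $\alpha_t=1$ for $t\ge t_0$. Let $N=1/\min_x\pi(x)$, and suppose*
$$
\eta:=\big(2Be^{3\delta}w^{1-\tau'}/\theta\big)^{1/\tau'}\le1 .
$$
*Then for every query $x\in S$ and every $t\ge t_0$, the labels (3) satisfy*
$$
\Big\|f_t-\frac{\mathbf 1_S}{w}\Big\|_1\le 2B\eta+2\sqrt{\Big(\frac{\tau_\rho}{\tau'}\Big)^{t-t_0}\frac{\ln N}2+\frac{4\delta+\eta}{\tau'-\tau_\rho}} .
$$

The proof is in Appendix C.6. If this bound is below $1/2$ for every class, then two views share a class exactly when their labels are within distance $1$. For fixed $B,\rho,\tau'$, this happens after $t_0+O(\log\log N)$ rounds, provided $\delta$ is below a constant and $\theta\ge Cw^{1-\tau'}$ for a constant $C$. As $\tau'\downarrow\tau_\rho$, the exponent approaches the optimal one.

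For Definition 1 with the cube style, all kernels involved are convolutions on an abelian group and hence commute. The two refineries then coincide when $\iota=1$ and $\delta=0$, so this rate also applies to the original SLR.

**Limitation Discussion.** We analyze population dynamics with unrestricted predictions and a large dictionary, whereas [3] treats a finite network trained by gradient descent. We prove no sample complexity bound, and the dictionary may need to be exponentially large in the style dimension. Theorems 2 and 3 give no general rate, and robustness is proved only for the key-side refinery. The one-hot weight must tend to zero, and momentum mixup is not analyzed. Finally, parts (1) and (2) of Theorem 1 concern similarity rankings and leading eigenspaces. They do not exclude a supervised probe on all of $P$.

## 4 Conclusion

Sharpened self-labeling can turn one-hot instance labels into semantic labels, even when the style is far more stable across views than the class. Hypercontractivity determines the temperature at which the style is erased. At that temperature, SLR recovers the classes within a factor two of the threshold below which they cannot be identified. A finite-sample version for restricted networks remains open.

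## A Structure of This Document

Appendix B states two known hypercontractive inequalities and proves Theorem 1. Appendix C proves Theorems 2–4. Throughout, $q=1+1/\rho=2/\tau_\rho$, and $q'=1+\rho$ is its conjugate exponent. Since $1/q'=(1-\tau_\rho)+\tau_\rho/2$, Hölder's inequality gives
$$
\|f\|_{q'}\le\|f\|_1^{1-\tau_\rho}\|f\|_2^{\tau_\rho}. \tag{4}
$$

## B Proofs of the Results in Section 2

**Lemma 1** (Bonami [21]). *The cube kernel with parameter $\rho$ satisfies $\|Gf\|_b\le\|f\|_a$ whenever $1<a\le b$ and $\rho^2\le(a-1)/(b-1)$. In particular, it is $\rho$-hypercontractive.*

**Lemma 2** (Latała–Oleszkiewicz and Wolff; see [22] and [23, Chapter 10]). *Let $K\ge3$, $q>2$ and $u=\ln(K-1)$. If $s\ge0$ and $s^2\le\sinh(u/q)/\sinh(u/q')$, then $\|W_s^{\otimes \ell}f\|_q\le\|f\|_2$ for every $\ell$ and every $f$ on $[K]^\ell$ with the uniform law.*

The ratio in Lemma 2 equals $\sigma$. By duality, $W_s^{\otimes\ell}$ is also a contraction from $L^{q'}$ to $L^2$. Since $W_\theta=W_{\sqrt\theta}^2$, we obtain
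$$
W_\theta^{\otimes\ell}\text{ is $\rho$-hypercontractive whenever }\theta\le\sigma. \tag{5}
$$

### B.1 Proof of Theorem 1

**Step 1: no sharpening.** When $\tau'=1$, the map $\Gamma$ is the identity. By induction, $H_t$ is a convex combination of the densities $P^j\Delta$ with $j\ge1$. If the styles of $x$ and $y$ have Hamming distance $d$, then
$$
P^j\Delta(x,y)=\big(1-\theta^j+K\theta^j\,\mathbf 1[c(x)=c(y)]\big)(1+\rho^j)^{D-d}(1-\rho^j)^d .
$$
Since $\theta\le\rho$, Bernoulli's inequality gives, for every $j\ge1$,
$$
1+\frac{K\theta^j}{1-\theta^j}<1+\frac{2K\rho^j}{1-\rho^j}\le\Big(\frac{1+\rho^j}{1-\rho^j}\Big)^K .
$$
Let $d^\pm$ be the style distance from $x$ to $y^\pm$. It follows that $H_t(x,y^+)<H_t(x,y^-)$ whenever $d^+-d^-\ge K$.

The variable $d^+-d^-+D$ is $\mathrm{Bin}(2D,1/2)$. Hence $d^+-d^-$ is negative with probability at most $1/2$. It takes each of the values $0,\dots,K-1$ with probability at most $\binom{2D}D4^{-D}\le D^{-1/2}$. This proves (1).

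**Step 2: the spectral loss.** The kernel $P$ is positive semidefinite. By [6, Lemma 3.2] and the Eckart–Young theorem, the coordinates of a minimizer lie in the span of the eigenspaces of the $k$ largest eigenvalues of $P$. The $\binom Dj$ parities of degree $j$ in $z$ have eigenvalue $\rho^j>\theta$, so these $k$ eigenvalues all exceed $\theta$. On the orthogonal complement of the functions of $z$, every eigenvalue is at most $\theta$. The minimizer is therefore a function of $z$, which is independent of $c$.

**Step 3: identifiability.** Take $X=[K]^\ell$ with the uniform law and $P=W_\theta^{\otimes\ell}$. By (5), this one input satisfies Definition 1 with any of its $\ell$ coordinates as the class.

Fix an output $\hat c:X\to[K]$. Let $a_j$ be its accuracy for coordinate $j$, and let $v_{ij}$ be the class assigned to cluster $i$ by the best relabeling for that coordinate. Then
$$
\sum_{j=1}^\ell a_j\le\mathbb E_x\max_{i\le K}\sum_{j=1}^\ell\mathbf 1[x_j=v_{ij}]\le\frac\ell K+\sqrt{\frac{\ell\ln K}2}.
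$$
The last step is the maximal inequality for $K$ sub-Gaussian variables with mean $\ell/K$ and variance proxy $\ell/4$. Average over the randomness of the algorithm. Some coordinate $j$ then has $\mathbb E a_j\le1/K+\sqrt{\ln K/(2\ell)}$, and a large $\ell$ proves (3). ∎

## C Proofs of the Results in Section 3

### C.1 Preliminaries

In Sections C.1–C.5 we take $\tau'=\tau_\rho$ unless stated otherwise, so that $q=2r$.

Let $G$ be $\rho$-hypercontractive on $(Z,\nu)$, and let $(Y,\mu)$ be any finite key space with $\mu>0$. A *state* is a function $H:Z\times Y\to[0,\infty)$ with $\mathbb E_{y\sim\mu}H(z,y)=1$ for every $z$. Write $H_y=H(\cdot,y)$ for a column. With $\Gamma$ normalized over $\mu$, define
$$
\Phi_G(H)=(1-\iota)H+\iota\,G\,\Gamma H,\qquad \Lambda(H)=\mathbb E_{y\sim\mu}\ln\|H_y\|_q .
$$

By Jensen's inequality, the normalizer $\mathbb E_yH(z,y)^r$ is at least $1$, with equality only if the row $H(z,\cdot)$ is identically $1$. The states form a compact set, so $\Gamma$ and $\Phi_G$ are uniformly continuous on it. This holds for any Markov kernel $G$. The notation $o(1)$ refers to $t\to\infty$, uniformly over the finitely many entries.

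### C.2 Proof roadmap

In the **first step**, Lemma 3 shows that $\Lambda$ is a strict Lyapunov function. This does not yet give convergence, because $\Lambda$ tends to $-\infty$ when a key dies.

In the **second step**, Lemma 4 separates the dying keys from the surviving ones and applies $\Lambda$ to the survivors. The lemma allows arbitrary vanishing errors.

In the **third step**, we trap the ratio of different-class to same-class predictions between two bounds with the same limit. The state then factorizes asymptotically. Its style factor falls under Lemma 4, and its class factor is the smallest fixed point of a scalar map.

In the **fourth step**, we locate that fixed point.

### C.3 Auxiliary Results

**Lemma 3 (Lyapunov function).** *Let $H$ be a state and put $a_y=\|(\Gamma H)_y\|_1$. Then*
$$
\|\Phi_G(H)_y\|_q\le\big(1-\iota+\iota a_y^{1-\tau'}\big)\|H_y\|_q,\qquad a_y^{1-\tau'}\le\|H_y\|_q^{r-1}. \tag{6}
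$$
*If no column of $H$ is zero, then $\Lambda(\Phi_G(H))\le\Lambda(H)$, with equality only for $H\equiv1$.*

**Lemma 4 (Erasure).** *Suppose states $H_t$ satisfy $H_{t+1}=\Phi_G(H_t)+o(1)$. Then $H_t(z,y)\to\mathbf 1_L(y)/\mu(L)$ for some nonempty $L\subseteq Y$.*

Both lemmas are proved in Section C.5.

### C.4 Proofs of Theorems 2 and 3

**Proof of Theorem 2(1).** Let $\tilde\rho=\tau'/(2-\tau')$, so that $\tau_{\tilde\rho}=\tau'$ and $\tilde\rho\ge\rho$. By monotonicity of norms, $P$ is $\tilde\rho$-hypercontractive. Since $\alpha_t\to1$, the recursion (1) gives $H_{t+1}=\Phi_P(H_t)+o(1)$. Apply Lemma 4 with $\tilde\rho$ in place of $\rho$. ∎

**Proof of Theorem 3.**

**Step 1: reduction by symmetry.** The recursion and its initial state are invariant under permutations of the classes. Thus $H_t((c,z),(c',y))$ equals some $U_t(z,y)$ when $c=c'$ and some $V_t(z,y)$ otherwise.

For any symmetric state $(U,V)$ of this kind, the average $\bar H=(U+nV)/K$ is a state on $Z\times Z$. Sharpening replaces $(U,V)$ by $(U^r,V^r)$ divided by a common normalizer, which depends only on $z$ and is at least $1$. Applying $P$ gives
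$$
U^+=G\big(\theta U+(1-\theta)\bar H\big),\qquad V^+=G\big(\theta V+(1-\theta)\bar H\big).
$$

For $R\in[0,1]$, define
$$
\omega(R)=\frac{\theta R+(1-\theta)(1+nR)/K}{\theta+(1-\theta)(1+nR)/K}.
$$
Direct substitution gives $m(\omega(R))=\theta\,m(R)$. Moreover,
$$
V^+-\omega(R)U^+=\gamma_R\,G(V-RU),\qquad \gamma_R=\theta+(1-\theta)(1-\omega(R))\frac nK>0. \tag{7}
$$
Indeed, the left side is $G$ applied to a linear form in $(U,V)$. That form vanishes when $V=RU$, and its coefficient of $V$ is $\gamma_R$.

Put $\psi(s)=\omega(s^r)$. Since $m$ is a decreasing bijection of $[0,1]$, the map $\psi:[0,1]\to[0,1]$ is continuous and increasing, and
$$
\psi(s)\le s\iff\theta\,m(s^r)\ge m(s). \tag{8}
$$
The iterates $\psi^j(0)$ increase to a fixed point $s_*$. By monotonicity, $s_*$ is the smallest $s\in[0,1]$ with $\psi(s)\le s$.

**Step 2: upper bound on the ratio.** We claim that $V_t\le s_*U_t$ for all $t$. The one-hot label has $V=0$, so it satisfies $V\le s_*^rU$. By (7), the kernel $P$ maps any label with $V\le s_*^rU$ to one with $V\le s_*U$. This proves the claim for $H_0$.

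If the claim holds for $H_t$, then $\Gamma H_t$ satisfies $V\le s_*^rU$, and so does its mixture with $\Delta$. Applying $P$ and averaging with $H_t$ proves the claim for $H_{t+1}$.

**Step 3: lower bound on the ratio.** Call $s\in[0,1]$ *admissible* if $V_t\ge sU_t-o(1)$. Clearly $0$ is admissible.

Suppose $s$ is admissible. The entries are bounded and nonnegative, and the normalizer is at least $1$. Hence $\Gamma H_t$ satisfies $V\ge s^rU-o(1)$. Since $\alpha_t\to1$, so does $(1-\alpha_t)\Delta+\alpha_t\Gamma H_t$. Let $d_t=\min_{z,y}(V_t-\psi(s)U_t)$. By (7),
$$
d_{t+1}\ge(1-\iota)d_t-o(1).
$$
Thus $\liminf d_t\ge0$, which means that $\psi(s)$ is admissible.

Every $\psi^j(0)$ is therefore admissible. Together with Step 2, this gives $V_t-s_*U_t\to0$.

**Step 4: factorization and erasure.** Define
$$
A_s(c,c')=m(s)K\,\mathbf 1[c=c']+1-m(s).
$$
This is the symmetric class state whose off-diagonal entries are $s$ times its diagonal entries. Steps 2 and 3 show that
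$$
H_t=A_{s_*}\otimes\bar H_t+o(1).
$$
For any state $F$ on $Z\times Z$, we have $\Gamma(A_s\otimes F)=A_{s^r}\otimes\Gamma F$. Also $W_\theta A_R=A_{\omega(R)}$. Since $\psi(s_*)=s_*$, it follows that
$$
\Phi_P(A_{s_*}\otimes F)=A_{s_*}\otimes\Phi_G(F).
$$

Now use $H_{t+1}=\Phi_P(H_t)+o(1)$ and the uniform continuity of $\Phi_P$. We obtain $\bar H_{t+1}=\Phi_G(\bar H_t)+o(1)$. By Lemma 4, $\bar H_t(z,y)\to\mathbf 1_L(y)/\nu(L)$, and this limit is fixed by $\Gamma$. This proves (2) with $m_*=m(s_*^r)$.

**Step 5: the threshold.** By (8), $s_*<1$ if $\theta>\theta_c$, and $s_*=1$ if $\theta<\theta_c$. In the limit (2), rows of the same class coincide and rows of different classes have $L^1$ distance $2m_*$. Since $X$ is finite, part (1) follows.

For part (2), take $s_0=n^{-\tau'}<1$, so that $s_0^r=1/n$. Then
$$
\frac{m(s_0)}{m(s_0^r)}=\frac{2(n^{\tau'}-1)}{(1-1/n)(n+n^{\tau'})}=\frac{2(n^{\tau'}-1)}{(n-n^{\tau'-1})+(n^{\tau'}-1)}=\frac{2\sigma}{1+\sigma}.
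$$
This gives the upper bound on $\theta_c$. For the lower bound, take $Z$ to be a single point and $\theta=\sigma$. By (5) and Theorem 2(1), all rows have the same limit. So $m_*=0$, and part (1) forces $\sigma\le\theta_c$.

For part (3), let $\theta\ge2\sigma/(1+\sigma)$. By (8), $s_*\le s_0$, so $R=s_*^r\le1/n\le2/K$. The numerator of $\omega(R)$ is then at most $2/K$, and its denominator is at least $\theta$. Thus $s_*=\omega(R)\le2/(K\theta)$, and
$$
1-m_*=\frac{KR}{1+nR}\le K\Big(\frac2{K\theta}\Big)^r=\Big(\frac{2K^{-(1-\tau')}}{\theta}\Big)^{r}.
$$
Finally, a permutation that preserves $\nu$ and $G$ preserves every $H_t$, and hence preserves $L$. Transitivity then forces $L=Z$. ∎

**Proof of Theorem 2(2).** Now $\tilde\rho=\tau'/(2-\tau')<\rho$. By the asymptotics of $\sigma$, we can choose $K$ with $\sigma(K,\rho)>2\sigma(K,\tilde\rho)$. Let $P=W_\theta$ on $[K]$ with $\theta=\sigma(K,\rho)$. By (5), $P$ is $\rho$-hypercontractive. It also defines $(K,\theta,\tilde\rho)$-corrupted pairs with a single style. Theorem 3 shows that its $K$ self-labels have distinct limits. ∎

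### C.5 Proofs of the Auxiliary Results

**Proof of Lemma 3.** Let $F=\Gamma H$. The normalizer is at least $1$, so $F\le H^r$ and
$$
\|F_y\|_2\le\|H_y^r\|_2=\|H_y\|_q^r. \tag{9}
$$
Hypercontractivity, (4) and (9) give
$$
\|GF_y\|_q\le\|F_y\|_{q'}\le a_y^{1-\tau'}\|F_y\|_2^{\tau'}\le a_y^{1-\tau'}\|H_y\|_q .
$$
The triangle inequality yields the first bound in (6). The second follows from $a_y\le\|F_y\|_2$ and (9).

Since $F$ is a state, $\mathbb E_ya_y=1$. If no column of $H$ is zero, Jensen's inequality gives
$$
\Lambda(\Phi_G(H))-\Lambda(H)\le\mathbb E_y\ln\big(1-\iota+\iota a_y^{1-\tau'}\big)\le\ln\big(1-\iota+\iota(\mathbb E_ya_y)^{1-\tau'}\big)=0 .
$$
Suppose $H\not\equiv1$. Then some row $z$ has normalizer greater than $1$. Choose $y$ with $H(z,y)>0$. For this $y$, inequality (9) is strict and $a_y>0$. The first inequality in the last display is therefore strict. ∎

**Proof of Lemma 4.**

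**Step 1: each key dies or stays large.** Let $\lambda=1-\iota+\iota2^{1-r}<1$ and $u_t(y)=\|(H_t)_y\|_q$. By (6), there are numbers $\varepsilon_t\to0$ such that
$$
u_t(y)\le\tfrac12\ \Longrightarrow\ u_{t+1}(y)\le\lambda u_t(y)+\varepsilon_t .
$$
Choose $T$ with $\varepsilon_t\le(1-\lambda)/2$ for all $t\ge T$. If $u_t(y)\le1/2$ at some $t\ge T$, then it stays at most $1/2$ and tends to zero.

Let $L$ be the set of all other keys. They satisfy $u_t(y)>1/2$ for every $t\ge T$. The set $L$ is nonempty because every row has mean one.

**Step 2: restriction to the surviving keys.** Let $\mu_L$ be $\mu$ conditioned on $L$. The row means $\mathbb E_{y\sim\mu_L}H_t(z,y)$ are at most $1/\mu(L)$ and tend to that value. For large $t$, restrict $H_t$ to $Z\times L$ and divide by these means. This defines a state $\hat H_t$ for the key space $(L,\mu_L)$, and its columns have $L^q$ norm at least $\mu(L)/2$.

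Let $J$ extend a state on $Z\times L$ by zero and divide it by $\mu(L)$. Then $\Phi_G\circ J=J\circ\Phi_G$ and $H_t=J\hat H_t+o(1)$. Uniform continuity gives
$$
\hat H_{t+1}=\Phi_G(\hat H_t)+o(1).
$$

**Step 3: convergence.** Let $C$ be the compact set of states on $Z\times L$ whose columns have $L^q$ norm at least $\mu(L)/2$. Since $G$ preserves means, $\Phi_G$ sends nonzero columns to nonzero columns. So $\Lambda$ is bounded and uniformly continuous on the compact set $C\cup\Phi_G(C)$.

By Lemma 3, the function $d=\Lambda-\Lambda\circ\Phi_G$ is continuous and nonnegative on $C$. It vanishes only at the constant state $1$, where $\Lambda=0$. Writing $\Lambda_t=\Lambda(\hat H_t)$, we have
$$
\Lambda_{t+1}=\Lambda_t-d(\hat H_t)+o(1). \tag{10}
$$

Fix $\varepsilon>0$. By compactness, there is $b>0$ such that $d\ge b$ on $\{H\in C:|\Lambda(H)|\ge\varepsilon\}$. Consider times so late that the error in (10) is at most $\min(b/2,\varepsilon)$ in absolute value.

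- If $\Lambda_t\le-\varepsilon$, then $\Lambda_t$ falls by at least $b/2$ in every later round. This contradicts boundedness.
- If $\Lambda_t\ge\varepsilon$, then $\Lambda_{t+1}\le\Lambda_t-b/2$.
- If $\Lambda_t<\varepsilon$, then $\Lambda_{t+1}<2\varepsilon$.

Hence $\Lambda_t$ eventually stays in $(-\varepsilon,2\varepsilon)$, and so $\Lambda_t\to0$. By (10), $d(\hat H_t)\to0$. Compactness gives $\hat H_t\to1$, and therefore $H_t\to\mathbf 1_L/\mu(L)$. ∎

### C.6 Proof of Theorem 4

Here $r=1/\tau'$ satisfies $2r<q$.

**Step 1: the label stays in its class.** Consider the convex cone
$$
\mathcal C=\{f\ge0:\ f_O\le\eta w\,Mf_S\}.
$$
It contains $f_0$, which vanishes on $O$. Suppose $f=f_t\in\mathcal C$, and write $h=h_t$. Assumption 1(a), Assumption 1(b) and $\eta\le1$ give
$$
(Pf)_O\le(Bw+B\eta w)MGf_S\le2Bw\,MGf_S,\qquad (Pf)_S\ge e^{-\delta}\theta\,Gf_S .
$$
Therefore $h_O\le(2Be^{3\delta}w/\theta)\,Mh_S$. Raise this to the power $r$ and apply Jensen's inequality to the Markov kernel $M$:
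$$
h_O^r\le(2Be^{3\delta}w/\theta)^r\,M(h_S^r)=\eta w\,M(h_S^r).
$$
So $\Gamma h\in\mathcal C$, and by convexity $f_{t+1}\in\mathcal C$.

In particular, $f_t$ never vanishes identically on $S$. By Assumption 1(c), its mass outside $S$ satisfies
$$
\sum_{y\in O}\pi(y)f_t(y)\le B\eta\,w\,\mathbb E_{\pi_S}f_t\le B\eta. \tag{11}
$$

**Step 2: the label flattens inside its class.** In this step, norms are taken with respect to $\pi_S$. Define
$$
g_t=\frac{(f_t)_S}{\mathbb E_{\pi_S}f_t},\qquad v=\frac{(h_t)_S}{\theta\,\mathbb E_{\pi_S}f_t}.
$$
Assumption 1(a) and Step 1 give
$$
e^{-2\delta}Gg_t\le v\le e^{2\delta}\Big(Gg_t+\frac{\eta w}\theta P_{SO}Mg_t\Big).
$$
The lower bound implies $\|v\|_r\ge\|v\|_1\ge e^{-2\delta}$. For the upper bound, note that $\eta\le1$ implies $Bw/\theta\le1$. Hypercontractivity, Assumption 1(c) and (4) then give
$$
\|v\|_{2r}\le\|v\|_q\le e^{2\delta}(1+\eta)\|g_t\|_{q'}\le e^{2\delta+\eta}\|g_t\|_2^{\tau_\rho}.
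$$

For $t\ge t_0$ we have $g_{t+1}=v^r/\mathbb E_{\pi_S}v^r$, so $\|g_{t+1}\|_2=(\|v\|_{2r}/\|v\|_r)^r$. Thus
$$
\ln\|g_{t+1}\|_2\le\frac{\tau_\rho}{\tau'}\ln\|g_t\|_2+\frac{4\delta+\eta}{\tau'}.
$$
Since $\|g_{t_0}\|_2^2\le\|g_{t_0}\|_\infty\le N$, iterating gives
$$
\ln\|g_t\|_2\le\Big(\frac{\tau_\rho}{\tau'}\Big)^{t-t_0}\frac{\ln N}2+\frac{4\delta+\eta}{\tau'-\tau_\rho}. \tag{12}
$$

**Step 3: combining the bounds.** By the inequalities of Pinsker and Jensen,
$$
\|g_t-1\|_{L^1(\pi_S)}^2\le2\,\mathbb E_{\pi_S}[g_t\ln g_t]\le4\ln\|g_t\|_2 .
$$
By (11) and the triangle inequality,
$$
\|f_t-\mathbf 1_S/w\|_{L^1(\pi)}\le2B\eta+\|g_t-1\|_{L^1(\pi_S)}.
$$
Substituting (12) proves the theorem. ∎
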